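# Strong and compact relaxations can be all or nothing

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Vyve and Wolsey use a compact extended formulation of an integer set $X$ to build a small relaxation with the same bound for a given objective. We prove two limits to this approach when the inequalities are required to define facets of $\mathrm{conv}(X)$. For infinitely many $n$ there is a set $X\subseteq\{0,1\}^n$, with a description of polynomial size and a tight extended formulation of size $O(n^2)$, that has a family of $2^{\Theta(\sqrt n)}$ facets with the following property. Any relaxation that is defined by facets of $\mathrm{conv}(X)$ and has an extended formulation of size $q$ keeps either the whole family or only $O((q+n)^3)$ of its members. For the same set, a tight extended formulation on which their decomposition algorithm returns facets, for every objective and every basic optimal dual solution, must have size $2^{\Omega(\sqrt n)}$.

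## Introduction

The setting of this note is an integer program

$$z=\min\{cx : Ax\ge b,\ x\in X\},\qquad X=\{x\in\mathbb Z^n: Fx\ge g\},$$

in which $\mathrm{conv}(X)$ is a full-dimensional polytope, given as the projection of a polyhedron

$$P=\{(x,w): Bx+Dw\ge d\}. \tag{1}$$

Such an extended formulation is called *tight*. Its *size* is the number of rows, an equation counting as two.

Van Vyve and Wolsey (2013) solve the linear program over $P$, delete the rows with zero multiplier, and decompose the dual solution into extreme rays of the cone $U=\{u\ge0: uD=0\}$. The resulting inequalities $uBx\ge ud$ give the same bound $z_{\mathrm{LP}}$ in the original space. They need not define facets, although by Carathéodory's theorem $n$ facets always suffice for one objective.

Call a relaxation $Y\supseteq\mathrm{conv}(X)$ *strong* if it is defined by some of the facet inequalities of $\mathrm{conv}(X)$. Say that $Y$ *keeps* a facet $cx\ge\gamma$ if this inequality is valid for $Y$, that is, if $Y$ gives the exact bound for the objective $c$. Two improvements suggest themselves.

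(i) Are there strong and compact relaxations between the two extremes of a short list of facets and the whole of $P$? Often there are. The cross-polytope has facets $\sum_j s_jx_j\le1$ with $s\in\{\pm1\}^n$. Fixing $k$ of the signs keeps a fraction $2^{-k}$ of them, with an extended formulation of size $O(n)$. Partial reformulations are also a practical tool, see Van Vyve and Wolsey (2006).

(ii) Can $P$ be replaced by another compact formulation on which the decomposition algorithm returns only facets?

We show that in general the answer to both questions is no. For infinitely many $n$ we construct a set $X\subseteq\{0,1\}^n$, with a description $Fx\ge g$ of polynomial size and a tight formulation of size $O(n^2)$, such that the following hold.

(a) There is a family $\mathcal F$ of $2^{\Theta(\sqrt n)}$ facets such that every strong relaxation with an extended formulation of size $q$ keeps either all of $\mathcal F$ or $O((q+n)^3)$ of its members (Theorem 9). Thus, once one member is lost, auxiliary variables are at most polynomially better than listing the members that remain.

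(b) Every tight formulation of size below $2^{\Omega(\sqrt n)}$ has an objective and a basic optimal dual solution from which the algorithm returns only the inequality $cx\ge z_{\mathrm{LP}}$, and this inequality does not define a facet (Theorem 10).

The closest earlier results are stated in polar form. Angulo et al. (2015, Theorem 9) show that deleting one vertex of a polytope can raise its extension complexity from polynomial to exponential. We use the same phenomenon locally. Their result concerns one specified set of vertices, whereas (a) has to exclude all sets of intermediate size at once. Pashkovich and Weltge (2015) give polytopes whose minimum-size extensions all have a vertex that does not project to a vertex. They ask whether this can always be avoided at polynomial cost, and (ii) is the corresponding question for the dual cone. That extreme rays of $U$ can give redundant inequalities is classical, see Balas (1998b).

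In the next section we build a cone with the required properties. The section after it realizes this cone as a normal cone of a 0/1 polytope and derives (a) and (b).

## A cone with no compact intermediate subcones

The cone will have a large set of distinguished extreme rays, grouped into overlapping clusters. Each cluster is a copy of the vertex set of the correlation polytope. Its complexity is concealed by one further ray, its apex, which is itself a member of other clusters. A compact subcone generated by extreme rays that loses an apex must lose almost all of the cluster, and this loss then spreads.

### The construction

Fix $h\ge2$. Take the complete graph on $J=\{1,\dots,h\}$, and attach to each $j\in J$ the leaves $(j,0),\dots,(j,h)$. Let $T=\{t_1,\dots,t_L\}$ be the set of leaves, so that $L=h(h+1)$. Let $V=J\cup T$, let $E$ be the edge set, and put $m=1+|V|+|E|=\Theta(h^2)$.

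A vector $y\in\mathbb R^m$ has coordinates $y_0$, $y_i$ for $i\in V$, and $y_{ij}$ for $ij\in E$. For $\sigma\in\{\pm1\}^V$ let

$$p(\sigma)=\big(1,\ (\sigma_i)_{i\in V},\ (\sigma_i\sigma_j)_{ij\in E}\big),$$

and let $\Gamma$ be the set of these points. Each edge has four linearly independent *edge forms*

$$\ell_{ij}^{r,s}(y)=y_0+ry_i+sy_j+rs\,y_{ij},\qquad r,s\in\{\pm1\}.$$

The value of $\ell_{ij}^{r,s}$ at $p(\sigma)$ is $4$ if $(r,s)=(\sigma_i,\sigma_j)$, and $0$ otherwise. Let $M\supseteq\Gamma$ be the cone on which all edge forms are nonnegative.

**Observation 1** *Let $y\in M$, $ij\in E$ and $r\in\{\pm1\}$. Then $|y_i|,|y_j|,|y_{ij}|\le y_0$. If $y_i=ry_0$, then $y_{ij}=ry_j$. If $y_{ij}=ry_0$, then $y_i=ry_j$.*

Indeed, $2(y_0-ry_i)=\ell_{ij}^{-r,1}(y)+\ell_{ij}^{-r,-1}(y)$ and $2(y_0-ry_{ij})=\ell_{ij}^{1,-r}(y)+\ell_{ij}^{-1,r}(y)$. If one of these sums is zero, then so is the difference of its two terms.

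A *cluster* is a pair $C=(\alpha,\beta)$ with $\alpha\in\{\pm1\}^{\{0,\dots,h\}}$ and $\beta\in\{\pm1\}^T$. A leaf $t=(j,k)$ carries two coordinates, the node $t$ and the edge $tj$. Let $e(t)$ be the node if $\alpha_k=1$ and the edge if $\alpha_k=-1$, and let $\bar e(t)$ be the other one. Put

$$M_C=\{y\in M: y_{e(t)}=\beta_ty_0\ \text{ for all } t\in T\},\qquad \Gamma_C=\Gamma\cap M_C .$$

By Observation 1,

$$y_{\bar e(t)}=\beta_ty_j\qquad\text{for } y\in M_C,\ t=(j,k). \tag{2}$$

Every choice of signs on $J$ extends to exactly one point of $\Gamma_C$. Define

$$\psi(y)=\sum_{j\in J}(y_0-|y_j|).$$

On $M$ we have $0\le\psi(y)\le hy_0$. By (2) and Observation 1,

$$\Gamma_C=\{y\in M_C: y_0=1,\ \psi(y)=0\}. \tag{3}$$

The *apex* of $C$ is the point $a^C=p(\sigma)$ given by

$$\sigma_j=\alpha_j\ \ (j\in J),\qquad \sigma_{t_1}=\alpha_0,\qquad \sigma_{t_{i+1}}=\beta_{t_i}\ \ (1\le i<L). \tag{4}$$

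Each point of $\Gamma$ is the apex of exactly two clusters, which differ in $\beta_{t_L}$.

We now work with pairs $(y,y')\in\mathbb R^{2m}$. Put $\varepsilon=1/(5h^3)$ and

$$f_C(y,y')=\sum_{t\in T}\big(y_0-\beta_ty_{e(t)}\big)+\sum_{i\in V}\big(y'_0-a^C_iy'_i\big).$$

For every cluster $C$ take the inequalities

$$f_C(y,y')\ge0, \tag{5}$$

$$f_C(y,y')+\ell(y)\ge0\quad\text{for every edge form }\ell, \tag{6}$$

$$f_C(y,y')+\ell(y')\ge0\quad\text{for every edge form $\ell$ with }\ell(a^C)=0, \tag{7}$$

$$f_C(y,y')+y'_0+\varepsilon\sum_{j\in J}(y_0-s_jy_j)\ge0\quad\text{for every } s\in\{\pm1\}^J. \tag{8}$$

Let $K$ be the cone defined by all these inequalities and by their *mirror images*, obtained by exchanging $y$ and $y'$.

By Observation 1, $K\supseteq M\times M$. Also $K$ is pointed. If all its inequalities hold with equality, then (5) and (6) give $y=0$, and their mirror images give $y'=0$.

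**Proposition 2** *The face $K_C$ of $K$ defined by (5) is*

$$K_C=\{(y,\lambda a^C): y\in M_C,\ \lambda\ge-\varepsilon\psi(y)\}.$$

*Proof* Write $a=a^C$. Suppose that $(y,y')\in K$ and $f_C(y,y')=0$. By (6), $y\in M$. By (7), the three forms of each edge that vanish at $a$ are nonnegative at $y'$. For any edge $ij$,

$$2(y'_0-a_iy'_i)=\ell_{ij}^{-a_i,1}(y')+\ell_{ij}^{-a_i,-1}(y')\ge0 .$$

Hence all terms of $f_C$ are nonnegative, and so all are zero. It follows that $y\in M_C$ and that the three forms of each edge vanish at $y'$. As they are linearly independent, $y'=y'_0a$. Finally (8) gives $y'_0\ge-\varepsilon\psi(y)$.

Conversely, $f_C$ vanishes on the set on the right, and $(0,a)\in K$. So it suffices to show that $v=(y,-\varepsilon\psi(y)a)\in K$ for every $y\in M_C$. The inequalities (5)–(8) of $C$ itself clearly hold at $v$. Let $\phi\ge0$ be any other defining inequality, belonging to a cluster $C'=(\alpha',\beta')$.

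*Claim.* $\phi(y,0)\ge\psi(y)/h$.

All terms of $\phi(y,0)$ are nonnegative, and there are three cases.

- If $\phi$ is a mirror image, it contains the terms $y_0-a_j^{C'}y_j$ for $j\in J$. Their sum is at least $\psi(y)$.
- If $\phi$ is not a mirror image and $\alpha'_k\ne\alpha_k$ for some $k$, then by (2) the leaf $t=(j,k)$ contributes $y_0-\beta'_t\beta_ty_j$. The sum over $j$ is again at least $\psi(y)$.
- Otherwise $\alpha'=\alpha$ and $\beta'_t\ne\beta_t$ for some $t$. This leaf contributes $2y_0\ge\psi(y)/h$.

This proves the claim. As $\phi(0,a)\le2|V|+4=2h^2+4h+4\le5h^2$, we obtain $\phi(v)\ge\psi(y)/h-5h^2\varepsilon\psi(y)=0$. □

Setting $y_0=0$ in $K_C$ shows that $(0,a^C)$ spans an extreme ray of $K$. Thus the $2^{|V|+1}$ points of

$$\Omega=(\Gamma\times\{0\})\cup(\{0\}\times\Gamma)$$

span distinct extreme rays of $K$.

### Strong subcones

Call a subcone of $K$ *strong* if it is generated by extreme rays of $K$. Say that a cone has *size* $q\ge1$ if it can be written as

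$$\{uB': u\in\mathbb R^q_+,\ uD'=0\} \tag{9}$$

for some real matrices $B'$ and $D'$. Put $\delta(q)=8h^3q\,(2/3)^h$. We have the following three results.

**Proposition 3** *A strong subcone of size $q$ contains either all of $\Omega$ or at most a fraction $\delta(q)$ of it.*

**Proposition 4** *There is an absolute constant $\kappa$ with the following property. For all large $h$ there is a set $\Omega^*\subseteq\Omega$ of $\lceil2^{h/3}\rceil$ points such that, for every $q$, a strong subcone of size $q$ contains either all of $\Omega^*$ or at most $\kappa(q+m)^3$ of its points.*

**Proposition 5** *Suppose that $K$ is written as in (9), and that each extreme ray of $U'=\{u\in\mathbb R^q_+: uD'=0\}$ is mapped to $0$ or to an extreme ray of $K$. Then $q^2\ge(3/2)^h/(8h^3)$.*

The proofs need two lemmas. The first rests on two published facts.

- Every polyhedron that maps affinely onto the correlation polytope $\mathrm{conv}\{xx^T: x\in\{0,1\}^h\}$ has at least $(3/2)^h$ facets (Kaibel and Weltge 2015). The first exponential bound is due to Fiorini et al. (2015).
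- If $r$ nonempty polytopes are each the affine image of a polyhedron with at most $q$ facets, then the convex hull of their union is the affine image of a polyhedron with at most $r(q+1)$ facets (Balas 1998a).

**Lemma 6** *Let $K'$ be a strong subcone of size $q$ with $(0,a^C)\notin K'$. Then $S=\{y\in\Gamma_C:(y,0)\in K'\}$ contains at most a fraction $4hq(2/3)^h$ of $\Gamma_C$.*

*Proof* As $K_C$ is a face of $K$, the cone $K'\cap K_C$ is generated by extreme rays of $K_C$. Let $(y,\lambda a^C)$ be one of these generators. The apex is missing, so $y\ne0$ and hence $y_0>0$. Also $\lambda=-\varepsilon\psi(y)$, since otherwise the generator is the sum of $(y,-\varepsilon\psi(y)a^C)$ and a positive multiple of $(0,a^C)$.

So every generator satisfies $y'_0\le0$. By (3), equality holds only for multiples of points of $\Gamma_C\times\{0\}$. Therefore

$$K'\cap\{f_C=0,\ y'_0=0,\ y_0=1\}=\mathrm{conv}(S)\times\{0\}.$$

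In particular, $\mathrm{conv}(S)$ is the image of a polyhedron with at most $q$ facets.

Keep only the coordinates of the nodes and edges of the complete graph on $J$. This maps $\Gamma_C$ bijectively onto a set $H$ of $2^h$ sign vectors, which is a group under coordinatewise multiplication. The substitution $\sigma_j=1-2x_j$ shows that $\mathrm{conv}(H)$ is affinely isomorphic to the correlation polytope. Let $S'\subseteq H$ be the image of $S$, and suppose that $\rho=|S'|/|H|>0$.

Take $r=\lceil h/\rho\rceil\le2h/\rho$ independent uniformly random translates of $S'$ in the group $H$. The expected number of uncovered elements is $2^h(1-\rho)^r\le(2/\mathrm e)^h<1$, so some $r$ translates cover $H$. Each translate is a linear image of $S'$. The two facts above give $(3/2)^h\le r(q+1)\le4hq/\rho$. □

Now define a random walk on $\Omega$. From $(0,a)$, choose uniformly one of the two clusters $C$ with apex $a$, choose $y\in\Gamma_C$ uniformly, and move to $(y,0)$. From $(a,0)$, make the same choices and move to $(0,y)$.

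**Lemma 7** *From any starting point, the position after $L$ steps is uniform on one of the two halves $\Gamma\times\{0\}$ and $\{0\}\times\Gamma$. The position after $L+1$ steps is uniform on the other half.*

*Proof* The walk alternates between the halves. Consider a step from $p(\sigma)$ to $p(\tau)$. The signs $\tau_J$ and $\beta_{t_L}$ are uniform and independent of each other and of the past. By (4),

$$\tau_{t_i}=\chi_i\,\sigma_{t_{i+1}}\quad(i<L),\qquad \tau_{t_L}=\chi_L\,\beta_{t_L}.$$

Here, for $t_i=(j,k)$, we have $\chi_i=1$ if $\alpha_k=1$ and $\chi_i=\tau_j$ otherwise. So the signs $\chi_i$ depend only on $\tau_J$, $\sigma_J$ and $\sigma_{t_1}$.

We claim that after $r\le L$ steps the signs of the last $r$ leaves are jointly uniform and independent of all the other signs. This is trivial for $r=0$. Suppose that it holds for $\sigma$ with $r<L$, and condition on $\tau_J$, $\sigma_J$ and $\sigma_{t_1},\dots,\sigma_{t_{L-r}}$. This fixes every $\chi_i$, and every sign of $\tau$ other than those of the last $r+1$ leaves. These last signs are fixed multiples of $\sigma_{t_{L-r+1}},\dots,\sigma_{t_L},\beta_{t_L}$, and so they are jointly uniform. The claim follows.

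The signs on $J$ are uniform after every step, so the case $r=L$ gives the first statement. For the second, apply the first to the position after one step. □

*Proof of Proposition 3* Let $K'$ be a strong subcone of size $q$, and start the walk at a point of $\Omega\setminus K'$. By Lemma 6 and its mirror image, a step from a point outside $K'$ enters $K'$ with probability at most $4hq(2/3)^h$. So the probability of meeting $K'$ within $L+1\le2h^2$ steps is at most $\delta(q)$. By Lemma 7, $K'$ contains at most this fraction of each half of $\Omega$. □

*Proof of Proposition 4* We first count the sets $K'\cap\Omega$ with $K'$ of size $q$. Counting arguments for extended formulations go back to Rothvoß (2013), and we use sign patterns as in Hrubeš and Talebanfard (2023). For $s\ge\nu\ge2$, any $s$ real polynomials of degree at most $q$ in $\nu$ variables have at most $(50qs/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$ (Matoušek 2002, Theorem 6.2.1).

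In (9) we may assume that $D'$ has $q$ columns. A point $\omega$ lies in $K'$ if and only if $(\omega,0)$ is a nonnegative combination of linearly independent rows of $(B'\ D')$. By Cramer's rule, this is decided by the signs of the minors of $(B'\ D')$ with the row $(\omega,0)$ appended.

As $\omega$ ranges over $\Omega$, there are at most $s=|\Omega|\,2^{2q+2m+1}=2^{O(q+m)}$ such minors. They are polynomials of degree at most $q$ in the $\nu=q(q+2m)$ entries of $(B'\ D')$. Hence there are at most $2^{k_q}$ sets $K'\cap\Omega$, where $k_q=\kappa(q+m)^3$ for an absolute integer constant $\kappa\ge1$.

Now draw $N=\lceil2^{h/3}\rceil$ points of $\Omega$ independently and uniformly. For $q>2^{h/9}$ we have $k_q\ge N$, and there is nothing to prove. For $q\le2^{h/9}$ and $h$ large we have $N\delta(q)\le1/4$, because $2^{4/9}<3/2$.

Fix a set $K'\cap\Omega\ne\Omega$, with $K'$ strong and of size $q\le 2^{h/9}$. By Proposition 3, the probability that it receives at least $k_q$ of the draws is at most $(N\delta(q))^{k_q}\le4^{-k_q}$. Summing over all such sets and all $q$ gives at most $\sum_q2^{-k_q}<1/2$. Two draws coincide with probability at most $N^2/|\Omega|<1/2$. So some outcome avoids all these events, and we take it as $\Omega^*$. □

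*Proof of Proposition 5* The image of every face of $U'$ is a strong subcone of size $q$. Let $G$ be an inclusionwise minimal face whose image contains $\Omega$. Each $\omega\in\Omega$ is extreme in $K$, so it lies in the image of an extreme ray of $G$. Since $\dim G\ge2$, that ray lies in a facet of $G$.

There are at most $q$ such facets. By minimality and Proposition 3, the image of each contains at most a fraction $\delta(q)$ of $\Omega$. Hence $q\,\delta(q)\ge1$. □

The idea of showing that the vertex sets of facets of an extension obey a closure rule was used by Kaibel and Walter (2015) for simple extensions. Their rule comes from simplicity, while the rule in Lemma 6 comes from the size of the extension.

## A 0/1 set and its relaxations

For a polyhedron $Y$ and a point $\bar x\in Y$, let

$$\mathcal N(Y,\bar x)=\{c: cx\ge c\bar x\ \text{ for all } x\in Y\}$$

be the normal cone. Suppose that $Y$ is the projection of a system (1) with $q$ rows. Linear programming duality gives

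$$\mathcal N(Y,\bar x)=\{uB: u\in U_0\},\qquad U_0=\{u\in U: u(B\bar x-d)=0\}. \tag{10}$$

So the normal cone has size $q$. Moreover $U_0$ is a face of $U$, since $u(B\bar x-d)\ge0$ on $U$.

**Proposition 8** *For each $h\ge2$ there are a set $X\subseteq\{0,1\}^n$ with $n=\Theta(h^2)$, a point $\bar x\in\mathrm{conv}(X)$, and a $2m\times n$ matrix $\Lambda$ of full row rank such that*

1. *$\mathcal N(\mathrm{conv}(X),\bar x)=\{v\Lambda: v\in K\}$, and $\mathrm{conv}(X)$ is full-dimensional;*
2. *$X$ has a tight extended formulation of size $O(n^2)$;*
3. *$X=\{x\in\mathbb Z^n: Fx\ge g\}$, where $F$ has entries $0,\pm1$ and polynomially many rows.*

*Proof* Encode each inequality (5)–(8) by $O(h^2)$ binary variables:

- For each leaf $t=(j,k)$ and $r,s\in\{\pm1\}$, a variable $\xi_t^{r,s}$ indicates that $\alpha_k=r$ and $\beta_t=s$.
- Variables $\eta$, exactly one of which equals 1, select the term added to $f_C$. There is one for (5), one for each edge form in (6), one for each edge form in (7), and one, $\eta_*$, for (8).
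- For $j\in J$ and $s\in\{\pm1\}$, a variable $\mu_j^s$ indicates that $\eta_*=1$ and $s_j=s$.

Let $Z^1$ be the set of these encodings. Let $Z^2$ encode the mirror images on a disjoint set of variables. Vectors are padded with zeros wherever needed.

The constant 1, the signs $\alpha_k$ and $\beta_t$, and the products $\beta_t(1\pm\alpha_k)/2$ for $t=(j,k)$ are linear functions of $\xi$ with coefficients $0,\pm1$. So there is a matrix $\Lambda_0$ that maps each encoding to the coefficient vector of its inequality.

Every entry in row $i$ of $\Lambda_0$ can be taken to be $\varepsilon_i$ times an integer of absolute value less than $2^{m_i}$. For the $2h+2$ rows of $y_0$, $y'_0$, $y_j$ and $y'_j$ with $j\in J$, we take $\varepsilon_i=\varepsilon$ and $m_i=O(\log h)$. For all other rows we take $\varepsilon_i=m_i=1$.

For each row $i$ and $0\le k<m_i$, add three variables $\pi_{ik},\pi'_{ik},\bar\pi_{ik}$. Their columns are $2^k\varepsilon_i$, $2^k\varepsilon_i$ and $-2^k\varepsilon_i$ times the $i$th unit vector. This defines $\Lambda$, which has full row rank and $n=\Theta(h^2)$ columns. Let $\Delta$ consist of $0$ and the incidence vectors of the following $O(n)$ sets:

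- $\{\pi_{ik},\bar\pi_{ik}\}$ and $\{\pi'_{ik},\bar\pi_{ik}\}$, for $k<m_i$;
- $\{\pi_{ik},\pi'_{ik},\bar\pi_{i,k+1}\}$, for $k+1<m_i$;
- for each column of $\Lambda_0$, its variable together with new variables whose columns cancel it, chosen by binary expansion.

Then $\Lambda x=0$ on $\Delta$. Conversely, suppose that $cx=0$ on $\Delta$, and put $v_i=c_{\pi_{i0}}/\varepsilon_i$. The first two kinds of sets show that $c$ agrees with $v\Lambda$ on the new variables. The third kind then gives $c=v\Lambda$.

Let $X=Z^1\cup Z^2\cup\Delta$, and let $\bar x$ be the average of the points of $\Delta$.

For statement 1, a vector $c$ is minimized over $X$ at $\bar x$ if and only if it is zero on $\Delta$ and nonnegative on $Z^1\cup Z^2$. This says exactly that $c=v\Lambda$ with $v\in K$. The normal cone is therefore pointed, so $\mathrm{conv}(X)$ is full-dimensional.

For statement 2, the possible vectors $\xi$ form a product over $k=0,\dots,h$, in which each factor is a union of two affine copies of $\{0,1\}^h$. Their convex hull thus has a formulation of size $O(h^2)$. So does each face obtained by fixing a sign $\alpha_k$ or $\beta_t$.

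Split $Z^1$ according to $\eta$. For (7), the condition $\ell_{ij}^{r,s}(a^C)=0$ means that $a_i^C=-r$ or $a_j^C=-s$, and each alternative fixes one sign. Hence $Z^1$ is a union of $O(n)$ sets, each with a tight formulation of size $O(n)$. The same holds for $Z^2$ and $\Delta$. The disjunctive formulation of Balas (1998a) for their union has size $O(n^2)$.

For statement 3, it suffices to define $X$ within $\{0,1\}^n$ by polynomially many clauses, since a clause is a linear inequality with coefficients $0,\pm1$. The set $Z^1$ is defined by the condition that exactly one $\eta$ equals 1, together with polynomially many conditions on a bounded number of variables each. This takes polynomially many clauses, and the same holds for $Z^2$.

The set $\Delta$ is defined by at most $n|\Delta|$ clauses, one for each minimal string that is not a prefix of one of its members. The union of the three sets is defined by all disjunctions of three clauses, one from each list. □

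From now on we identify $K$ with $\mathcal N(\mathrm{conv}(X),\bar x)$. This linear isomorphism preserves the sizes of subcones. The extreme rays of $K$ are then the normals of the facets of $\mathrm{conv}(X)$ through $\bar x$.

**Theorem 9** *Let $X$ be the set of Proposition 8, with $h$ large. There is a family $\mathcal F$ of $2^{\Theta(\sqrt n)}$ facets of $\mathrm{conv}(X)$ such that every strong relaxation with an extended formulation of size $q$ keeps either all of $\mathcal F$ or $O((q+n)^3)$ of its members.*

**Theorem 10** *Let $X$ be the set of Proposition 8, and let (1) be a tight extended formulation of $X$ of size*

$$q<(3/2)^{h/2}\big/\sqrt{8h^3}=2^{\Theta(\sqrt n)}.$$

*Then there is an extreme ray $u$ of $U$, with $c=uB\ne0$, such that $u$ is a basic optimal dual solution of $z_{\mathrm{LP}}=\min\{cx:(x,w)\in P\}$ and $cx\ge z_{\mathrm{LP}}$ does not define a facet of $\mathrm{conv}(X)$. Started from $u$, the decomposition algorithm returns this inequality alone.*

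*Proof of Theorem 9* Let $\mathcal F$ consist of the facets through $\bar x$ with normals in $\Omega^*$. Let $Y$ be a strong relaxation with a formulation of size $q$. The cone $\mathcal N(Y,\bar x)$ is generated by the normals of the defining inequalities of $Y$ that are tight at $\bar x$. It is thus a strong subcone of $K$, and by (10) it has size $q$.

A facet through $\bar x$ is kept by $Y$ exactly when its normal lies in this cone. Now apply Proposition 4, with $m=O(n)$. □

*Proof of Theorem 10* By (10) and Proposition 5, the face $U_0$ of $U$ has an extreme ray $u$ such that $c=uB$ is nonzero and does not span an extreme ray of $K$. As $ud=c\bar x$, the vector $u$ is dual optimal and $ud=z_{\mathrm{LP}}$. The inequality $cx\ge z_{\mathrm{LP}}$ is tight at $\bar x$ and its normal is not extreme, so it does not define a facet.

If $u$ is the midpoint of two dual feasible solutions, both are multiples of $u$. As $c\ne0$, both equal $u$, so $u$ is basic. Finally, the only decomposition of $u$ into extreme rays of $U$ is $u$ itself. □

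The family $\mathcal F$ is chosen at random. For the explicit family $\Omega$ of $2^{\Theta(n)}$ facets, Proposition 3 gives a similar alternative: a strong relaxation with a formulation of size $q$ keeps all of them or at most a fraction $q\,2^{-\Omega(\sqrt n)}$.

A list of $q$ facets is a strong relaxation of size $q$, so the bound in Theorem 9 is best possible up to a polynomial. The requirement that the inequalities define facets cannot be weakened by even one dimension.

**Observation 11** *For every $0\le k\le|\mathcal F|$ there is a relaxation with an extended formulation of size $O(n^2)$ that keeps exactly $k$ members of $\mathcal F$, and whose facet inequalities all define faces of $\mathrm{conv}(X)$ of dimension at least $n-2$.*

*Proof* As $K$ is pointed, the normals $c^i$ of the members of $\mathcal F$ can be scaled so that $c^ir^0=1$ for some vector $r^0$. Choose $r^1$ so that the values $c^ir^1$ are distinct. Then choose $r=r^1+\lambda r^0$ so that exactly $k$ of the values $c^ir$ are nonnegative.

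The relaxation $Y=\mathrm{conv}(X)+\mathbb R_+r$ needs one more variable and one more row than $\mathrm{conv}(X)$, and it keeps exactly those $k$ members. Each facet of $Y$ is $G$ or $G+\mathbb R_+r$, where $G$ is the face of $\mathrm{conv}(X)$ defined by the same inequality. Hence $\dim G\ge n-2$. □

## Final remarks

For the set constructed here, deleting rows from a compact formulation has one of three outcomes. It keeps all of $\mathcal F$, it keeps only polynomially many members of $\mathcal F$, or it leaves a relaxation that cannot be described by facets of $\mathrm{conv}(X)$.

Proposition 5 also applies to the question of Pashkovich and Weltge (2015). A bounded cross-section of $K$ has extension complexity $O(h^4)$. The cone over any polytope with $q$ facets that projects onto this cross-section can be written, in slack variables, as a cone $U'$. If every vertex projects to a vertex, it follows that $q=2^{\Omega(h)}$.

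Theorem 10 limits what can be achieved by the choice of formulation. It does not say that facets are hard to compute. Other optimal dual solutions for the same objective do decompose into facets, and facets can be generated by solving further linear programs, see Conforti and Wolsey (2019).

Several questions are not settled here. The inequality in Theorem 10 is only shown to define a face of dimension at most $n-2$, and we do not know whether it can be forced to be tight at a single point of $X$. The best exponent of $q$ in Theorem 9 lies between 1 and 3. Finally, $X$ was built for the purpose, and it would be interesting to know whether the same alternative occurs for production and transportation sets.
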